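\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\lawhat}{\widehat F}
\title{Why Is a Physical Law Costly to Recover?\\[2mm]
\large A Short Proof of the Minimax Acquisition Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Laws that differ appreciably can produce nearly the same motion from every initial state and for all time. Yuan and Liu showed that recovering a Lipschitz field on a $d$-dimensional state--action domain to squared error $\varepsilon$ from noisy state readouts costs $\Theta(\varepsilon^{-(d+4)/2})$, even with adaptive experiments of arbitrary duration. We give a short, self-contained proof of their full theorem, including its dependence on the noise level, the Lipschitz constant, and the speed bound. We perturb the reciprocal of the speed by a derivative. The equation of motion then integrates in one line, and every trajectory stays uniformly close to motion at constant speed. One application of Jensen's inequality converts this fact into the lower bound. The crossing-time symmetry, the case analysis of resets, and the coordinatewise testing argument of the original proof are not needed.
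\end{abstract}

\section{Introduction}\label{sec:intro}
An experimenter who wants to learn a law of motion usually measures where a system is, while the law prescribes how fast it moves. Over a short interval, a small error in the law causes a displacement that is lost in measurement noise. It is natural to wait longer, in the hope that the error will accumulate, and to use earlier readings to decide where to look next. A lower bound on the cost of recovery must explain why neither strategy improves the worst-case rate.

Consider a cart whose speed depends on its position along a track. If it runs ten percent fast on one stretch and ten percent slow on an equal stretch, it arrives late, and such delays add up along the track. The quantity that averages correctly over distance is the \emph{pace}, or time per unit distance. Suppose that the pace at $x$ is $2+g'(x)$. The journey from $x_0$ to $x$ then takes exactly
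\[
 2(x-x_0)+g(x)-g(x_0).
\]
If $g$ is small, the cart is nearly on schedule wherever it starts and however far it travels. Its speed, however, depends on $g'$, which can be much larger than $g$. This example contains all the dynamics that we will use.

The result in question is Theorem~6.1 of \citet{yuan2026}. For $L$-Lipschitz fields of magnitude at most $M$, observed through state readouts with noise level $\sigma$, the least budget that achieves squared error $\varepsilon$ has order
\[
 \sigma^2L^{d+2}M^2\varepsilon^{-(d+4)/2}.
\]
The substance of that theorem is its lower bound. Yuan and Liu add antisymmetric pulses to a constant speed, show that both signs of a pulse give the same crossing time, and estimate the effect of partial crossings separately. They deduce that at most two sign changes can affect a reading, and conclude with an adaptive form of Assouad's method.

The rate appeared earlier for prescribed observation designs \citep{schoetz2026,schoetz_siebel2026}. The closest precedent for our construction is Theorem~3.6 in the arXiv version of \citet{schoetz_siebel2026}. There a constant flow is conjugated by a periodic perturbation of the identity, producing two fields whose flows agree at equally spaced times. Perturbing the pace is a conjugation of the same kind. Our observation is that, with independently signed bumps in place of a periodic function, this device keeps exponentially many laws close to one reference motion under all experiments at once.

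The statistical tools are established ones. Families of signed bumps are standard in nonparametric estimation \citep{tsybakov2009}, and the use of uniformly small alternatives against adaptive sampling is familiar from active regression \citep{castro2005}. Our Jensen step is the elementary half of the Donsker--Varadhan variational formula. For risk bounds of this type, see \citet{zhang2006} and \citet{chen2016}; for reference distributions in interactive problems, see \citet{chen2024}. The upper bound uses the finite-difference design of Yuan and Liu, which is related to the increment estimator of \citet{schoetz2026}. No result from these works is assumed below.

Section~\ref{sec:problem} specifies the experiments. Section~\ref{sec:family} constructs the competing laws, and Section~\ref{sec:information} bounds the error of any procedure on them. Section~\ref{sec:budget} proves the theorem, and Section~\ref{sec:scope} compares the two proofs.

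\section{Problem Formulation}\label{sec:problem}
We use the model of \citet[Section~6]{yuan2026}. Fix integers $p\ge1$ and $q\ge0$, put $d=p+q$, and fix $L,M,\sigma>0$ and $c_{\rm r},c_{\rm t}\ge0$. Vector norms are Euclidean, and $z=(x,u)$ denotes a state--action pair, so that $z_1=x_1$. The unknown law $\dot x=F(x,u)$ belongs to
\[
 \F_{L,M}=\{F:\R^p\times[0,1]^q\to\R^p:\ \|F\|\le M\text{ everywhere and }F\text{ is $L$-Lipschitz}\}.
\]
Such fields have unique global trajectories. On $D=[0,1]^d$, the squared error of an estimate is
\[
 \rho(F,\lawhat)^2=\int_D\|F(z)-\lawhat(z)\|^2\,dz.
\]

An episode starts from a chosen $x_0\in[0,1]^p$ with a chosen constant input $u\in[0,1]^q$. It returns the states at times $0<\tau_1<\cdots<\tau_k$, each with independent $N(0,\sigma^2I_p)$ noise, and costs $c_{\rm r}+k+c_{\rm t}\tau_k$. Nothing else is observed. A policy may be randomized and may choose each episode using earlier readings. We also consider \emph{fully sequential} policies, which decide after every reading whether to read the current trajectory at a later time, begin a new episode, or stop. A policy has budget $B$ if its total cost is at most $B$ on every run. An estimator is a measurable, possibly randomized, map from the record to $L^2(D;\R^p)$. Let $B^\star_{\rm state}(\varepsilon)$ be the infimum of the budgets for which some policy and estimator satisfy
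\[
 \sup_{F\in\F_{L,M}}\E_F\,\rho(F,\lawhat)^2\le\varepsilon.
\]

One description covers all these procedures. Collect the randomness of the policy and estimator in a seed $R$, independent of the law and the noise. There are at most $K=\lfloor B\rfloor$ readings; after stopping, append readings of pure noise until there are exactly $K$. The estimate is then a function of $T=(R,Y_1,\ldots,Y_K)$, where
\begin{equation}\label{eq:record}
 Y_k=\mu_F(a_k)+\xi_k,\qquad \xi_k\sim N(0,\sigma^2I_p)\text{ independently},
\end{equation}
and the command $a_k$ is a measurable function of $(R,Y_1,\ldots,Y_{k-1})$ that does not depend on $F$. A command $a=(x_0,u,t)$ lists the reset, input, and readout time, and $\mu_F(a)$ is the resulting state $x(t)$. The appended readings use a null command with $\mu_F=0$ for every $F$.

\section{What a Trajectory Can Reveal}\label{sec:family}
We now apply the cart example in the first state coordinate. Fix a nonzero smooth function $\phi$ on $\R^d$ with compact support in $(0,1)^d$, multiplied by a small enough constant that $|\phi|$, $|\partial_1\phi|$, and $\|\nabla\partial_1\phi\|$ are at most one. Put $\kappa=\int(\partial_1\phi)^2$. A nonzero function with compact support cannot be constant in $z_1$, so $0<\kappa\le1$. These choices depend only on $d$.

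For an integer $m\ge L/M$, divide $D$ into the $N=m^d$ cubes $C_j=(j+[0,1]^d)/m$, where $j\in\{0,\ldots,m-1\}^d$. Let $e_1$ be the first coordinate vector of $\R^p$. For signs $\theta=(\theta_j)\in\{-1,1\}^N$, define
\begin{equation}\label{eq:family}
 g_\theta(z)=\frac{L}{Mm^2}\sum_j\theta_j\,\phi(mz-j),\qquad
 F_\theta(z)=\frac{M}{2+\partial_1g_\theta(z)}\,e_1.
\end{equation}
The reference law is the constant field $F_0=(M/2)e_1$.

\begin{proposition}[Uniformly close responses]\label{prop:close}
Every $F_\theta$ belongs to $\F_{L,M}$, and for every command $a$,
\[
 \|\mu_{F_\theta}(a)-\mu_{F_0}(a)\|\le\eta_m:=\frac{L}{Mm^2}.
\]
\end{proposition}
\begin{proof}
The bumps have disjoint supports, so $|g_\theta|\le\eta_m$, $|\partial_1g_\theta|\le L/(Mm)\le1$, and $\|\nabla\partial_1g_\theta\|\le L/M$. The denominator $2+\partial_1g_\theta$ is therefore at least one. Hence the speed is at most $M$, and its gradient has norm at most $M\|\nabla\partial_1g_\theta\|\le L$.

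Along a trajectory only $x_1$ changes, so the chain rule gives
\begin{equation}\label{eq:clock}
 \boxed{\frac{d}{dt}\bigl[2x_1+g_\theta(x,u)\bigr]=(2+\partial_1g_\theta)\,\dot x_1=M.}
\end{equation}
Thus $x(t)$ differs from the reference state $x_0+(Mt/2)e_1$ by $\tfrac12[g_\theta(x_0,u)-g_\theta(x(t),u)]e_1$, which has norm at most $\eta_m$.
\end{proof}

\section{From Similar Responses to Law Error}\label{sec:information}
Estimating $F_\theta$ accurately requires information of order $N$. A reading whose mean is within $\eta$ of the reference mean supplies at most $\eta^2/(2\sigma^2)$. The next statement makes this comparison precise, using nothing about the apparatus except~\eqref{eq:record}.

\begin{proposition}[Error below the required budget]\label{prop:lower}
Let $\eta>0$, and suppose that $\|\mu_{F_\theta}(a)-\mu_{F_0}(a)\|\le\eta$ for all $\theta$ and $a$. If $B\le\sigma^2m^d/(2\eta^2)$, then every procedure with budget $B$ satisfies
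\[
 \max_\theta\E_{F_\theta}\,\rho(F_\theta,\lawhat)^2\ge\frac{\kappa L^2}{192\,m^2}.
\]
\end{proposition}
\begin{proof}
We first show that a fixed estimate is far from most of the laws. Put $\delta=\kappa L^2/(16m^{d+2})$. On $C_j$, the field $F_\theta$ depends only on $\theta_j$. With $s=\frac{L}{Mm}(\partial_1\phi)(mz-j)$, its two possible values at $z$ differ in norm by
\[
 \left|\frac M{2+s}-\frac M{2-s}\right|=\frac{2M|s|}{4-s^2}\ge\frac{M|s|}2,
 \qquad\text{and}\qquad \int_{C_j}\frac{M^2s^2}4\,dz=4\delta.
\]
Fix $f\in L^2(D;\R^p)$. By the triangle inequality, $\int_{C_j}\|F_\theta-f\|^2\ge\delta$ for at least one value of $\theta_j$. The squared error is a sum over the cubes, so the following average factors:
\begin{equation}\label{eq:guess}
 2^{-N}\sum_\theta e^{-\rho(F_\theta,f)^2/\delta}
 \le\left(\frac{1+e^{-1}}2\right)^N\le e^{-N/3}.
\end{equation}

Now draw $\theta$ uniformly and run the procedure on $F_\theta$; write $\E$ for the joint expectation. Let $P_\theta$ and $P_0$ be the distributions of $T$ under $F_\theta$ and $F_0$. Given the seed, both have positive densities, which are the products of the successive Gaussian densities in~\eqref{eq:record}. With $\Delta_k=\mu_{F_\theta}(a_k)-\mu_{F_0}(a_k)$, the log-likelihood ratio is therefore
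\[
 \Lambda=\log\frac{dP_\theta}{dP_0}(T)
 =\sum_{k=1}^K\frac{\|\xi_k+\Delta_k\|^2-\|\xi_k\|^2}{2\sigma^2}.
\]
The noise $\xi_k$ is centered and independent of $\Delta_k$, so $\E\Lambda\le B\eta^2/(2\sigma^2)\le N/4$.

Finally let $S=\rho(F_\theta,\lawhat)^2/\delta$; we may assume $\E S<\infty$. The factor $e^{-\Lambda}$ replaces $P_\theta$ by $P_0$, which does not depend on $\theta$. Jensen's inequality and~\eqref{eq:guess} give
\[
 e^{-\E S-\E\Lambda}\le\E\,e^{-S-\Lambda}
 =\E_{F_0}\Bigl[2^{-N}\sum_\theta e^{-\rho(F_\theta,\lawhat)^2/\delta}\Bigr]\le e^{-N/3}.
\]
Hence $\E S\ge N/12$, and the average risk is at least $\delta N/12=\kappa L^2/(192m^2)$.
\end{proof}

\section{The Cost of Recovering a Lipschitz Law}\label{sec:budget}
The two propositions show that a budget of order $\sigma^2m^d/\eta_m^2$ is needed to resolve the law at scale $1/m$. They also suggest the matching design: take about $\sigma^2/\eta_m^2$ readings in each cube.

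\begin{theorem}[Minimax acquisition cost; Yuan and Liu]\label{thm:main}
There are $c_1,c_2>0$ depending only on $d$, and $\varepsilon_0>0$ depending only on $d,L,M,\sigma$, such that for $0<\varepsilon\le\varepsilon_0$,
\[
 c_1\sigma^2L^{d+2}M^2\varepsilon^{-(d+4)/2}
 \le B^\star_{\rm state}(\varepsilon)
 \le c_2(1+c_{\rm r}+c_{\rm t})\sigma^2L^{d+2}M^2\varepsilon^{-(d+4)/2}.
\]
The lower bound covers all adaptive policies, including fully sequential ones, and all randomized estimators. The upper bound is achieved by finite differences with a design fixed in advance.
\end{theorem}
\begin{proof}
Write $b(r)=\sigma^2M^2r^{d+4}/L^2$, so that $b(m)=\sigma^2m^d/\eta_m^2$, and set
\[
 r_-=L\sqrt{\frac{\kappa}{800\,\varepsilon}},\qquad
 r_+=L\sqrt{\frac{5d}{\varepsilon}},\qquad
 r_0=\max\left\{1,\frac LM,\frac1M,\sqrt{\frac{L}{\sigma M}}\right\}.
\]
Take $\varepsilon_0=\kappa L^2/(800r_0^2)$. Then $r_+\ge r_-\ge r_0$ whenever $\varepsilon\le\varepsilon_0$.

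For the lower bound, let $m=\lceil r_-\rceil$, so that $L/M\le m\le2r_-$. By Propositions~\ref{prop:close} and~\ref{prop:lower}, any budget $B\le b(m)/2$ leaves a worst-case risk of at least $\kappa L^2/(768r_-^2)>\varepsilon$. Thus $B^\star_{\rm state}(\varepsilon)\ge b(r_-)/2$.

For the upper bound, let $m=\lceil r_+\rceil\le2r_+$, $t=1/(Mm)$, and $n=\lceil\sigma^2/\eta_m^2\rceil$. Since $m\ge r_0$, we have $t\le1$ and $\eta_m\le\sigma$, so $n\le2\sigma^2/\eta_m^2$. From the center $(x^j,u^j)$ of each cube $C_j$, run $n$ episodes with one reading at time $t$. If their average is $\overline Y_j$, put $\lawhat=(\overline Y_j-x^j)/t$ on $C_j$; the cube boundaries do not affect the error. For $z$ inside $C_j$, the mean of $\lawhat(z)$ is $t^{-1}\int_0^tF(x(\tau),u^j)\,d\tau$. This averages $F$ over points within $Mt+\sqrt d/m\le2\sqrt d/m$ of $z$. Adding squared bias and variance gives
\[
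 \E_F\|\lawhat(z)-F(z)\|^2\le\frac{4dL^2}{m^2}+\frac{p\sigma^2}{nt^2}
 \le\frac{(4d+p)L^2}{m^2}\le\varepsilon.
\]
Integration over $D$ gives risk at most $\varepsilon$. The cost is $m^dn(1+c_{\rm r}+c_{\rm t}t)\le2(1+c_{\rm r}+c_{\rm t})\,b(2r_+)$.

Substituting $r_\pm$ gives the theorem with $c_1=\tfrac12(\kappa/800)^{(d+4)/2}$ and $c_2=2(20d)^{(d+4)/2}$.
\end{proof}

The same laws also give the companion result for direct field readouts \citep[Proposition~6.2]{yuan2026}. Suppose that a reading at any chosen $z\in D$ returns $F(z)$ with independent $N(0,\sigma^2I_p)$ noise at cost $1+c_{\rm r}$, and define $B^\star_{\rm vel}$ accordingly.

\begin{proposition}[Direct field readouts; Yuan and Liu]\label{prop:velocity}
There are $c_1',c_2'>0$ depending only on $d$, and $\varepsilon_0'>0$ depending only on $d,L,M,\sigma$, such that for $0<\varepsilon\le\varepsilon_0'$,
\[
 c_1'\sigma^2L^d\varepsilon^{-(d+2)/2}\le B^\star_{\rm vel}(\varepsilon)
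 \le c_2'(1+c_{\rm r})\sigma^2L^d\varepsilon^{-(d+2)/2}.
\]
\end{proposition}
Appendix~\ref{app:velocity} gives the substitutions. A field readout senses $\partial_1g_\theta$, which has order $m^{-1}$, whereas a state readout senses only $g_\theta$, which has order $m^{-2}$. The square of their ratio is the factor $\varepsilon^{-1}$ between the two budgets.

\section{Comparison and Scope}\label{sec:scope}
The simplification has a dynamical part and a statistical part. In \citet[Appendix~D]{yuan2026}, the dynamics require equality of full crossing times, a displacement bound during a crossing, a time-shift bound for resets inside a cube, propagation of that shift along the remaining trajectory, and a count of the signs that can affect a reading. Identity~\eqref{eq:clock} replaces all five steps. Its proof never asks which cubes a trajectory visits.

Because the resulting bound compares every law with one reference, a single expected log-likelihood ratio controls the whole experiment. This removes the decoding of signs, the tests between neighboring laws, Pinsker's inequality, and the Cauchy--Schwarz average of their divergences. Adaptivity enters only through the independence of each new noise term from the past. We have not tried to optimize the dimensional constants.

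As in the original theorem, the input is constant during an episode. If it may instead switch at most $J$ times per episode, integrating~\eqref{eq:clock} between switches bounds the response difference by $(J+1)\eta_m$. Proposition~\ref{prop:lower} then gives the same lower bound with $c_1/(J+1)^2$ in place of $c_1$. Unrestricted input waveforms are not covered, since a varying input adds the term $\nabla_ug_\theta\cdot\dot u$ to~\eqref{eq:clock}.

\begin{thebibliography}{8}
\bibitem[Castro et~al.(2005)]{castro2005}
R.~Castro, R.~Willett, and R.~Nowak.
Faster rates in regression via active learning.
In \emph{Advances in Neural Information Processing Systems} 18, 2005.
Full version: University of Wisconsin--Madison Technical Report ECE-05-3.

\bibitem[Chen et~al.(2024)]{chen2024}
F.~Chen, D.~J. Foster, Y.~Han, J.~Qian, A.~Rakhlin, and Y.~Xu.
Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability.
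arXiv:2410.05117, 2024.

\bibitem[Chen et~al.(2016)]{chen2016}
X.~Chen, A.~Guntuboyina, and Y.~Zhang.
On Bayes risk lower bounds.
\emph{Journal of Machine Learning Research}, 17(218):1--58, 2016.

\bibitem[Sch{\"o}tz(2026)]{schoetz2026}
C.~Sch{\"o}tz.
Nonparametric estimation of ordinary differential equations: Snake and stubble.
\emph{Bernoulli}, 32(3):1880--1906, 2026. arXiv:2407.14989.

\bibitem[Sch{\"o}tz and Siebel(2026)]{schoetz_siebel2026}
C.~Sch{\"o}tz and M.~Siebel.
Lower bounds for nonparametric estimation of ordinary differential equations.
\emph{Electronic Journal of Statistics}, 20(1):503--559, 2026. arXiv:2407.14993.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Yuan and Liu(2026)]{yuan2026}
Y.~Yuan and J.~Liu.
When can world models recover physical laws?
arXiv:2610.06877, 2026.

\bibitem[Zhang(2006)]{zhang2006}
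T.~Zhang.
Information-theoretic upper and lower bounds for statistical estimation.
\emph{IEEE Transactions on Information Theory}, 52(4):1307--1321, 2006.
\end{thebibliography}

\appendix
\section{Proof for Direct Field Readouts}\label{app:velocity}
\begin{proof}[Proof of Proposition~\ref{prop:velocity}]
The record has the form~\eqref{eq:record} with $\mu_F(z)=F(z)$. Keep $r_\pm$ as in Theorem~\ref{thm:main}, but take $b(r)=\sigma^2r^{d+2}/L^2$, $r_0=\max\{1,L/M,L/\sigma\}$, and $\varepsilon_0'=\kappa L^2/(800r_0^2)$.

For $m=\lceil r_-\rceil$, the laws~\eqref{eq:family} satisfy $\|F_\theta-F_0\|\le M|\partial_1g_\theta|/2\le L/m$. Proposition~\ref{prop:lower} with $\eta=L/m$ gives $B^\star_{\rm vel}(\varepsilon)\ge b(r_-)/2$, as before.

For $m=\lceil r_+\rceil$, estimate $F$ on each cube by the average of $\lceil\sigma^2m^2/L^2\rceil$ readings at its center. The squared bias is at most $dL^2/m^2$ and the variance is at most $pL^2/m^2$, so the risk is at most $\varepsilon$. The cost is at most $2(1+c_{\rm r})\,b(2r_+)$. Thus $c_1'=\tfrac12(\kappa/800)^{(d+2)/2}$ and $c_2'=2(20d)^{(d+2)/2}$ suffice.
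\end{proof}
\end{document}
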